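# Monoids and unique lifting for an arbitrary quadratic inequality

Claude

*Autonomous unpublished manuscript*

**Abstract** Chmiela, Muñoz and Serrano proved unique lifting for intersection cuts from a family of maximal quadratic-free sets. Only one of the three types of non-homogeneous quadratic inequalities can meet their hypothesis, which excludes epigraph constraints, including those of bilinear terms. We show that for every feasible quadratic inequality and every point violating it, the Muñoz–Serrano set built in standard coordinates has unique lifting. The best coefficient of an integer variable comes from an explicit monoid and is found by solving at most four univariate quadratic equations. We also prove converse results. For inequalities of the type $\|x\|^2+1\le\|y\|^2$, we determine all maximal quadratic-free sets with unique lifting. For a non-homogeneous inequality whose homogenization is indefinite, all maximal sets have unique lifting if and only if the homogenization has exactly one positive or exactly one negative eigenvalue.

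**Keywords** MIQCP · intersection cuts · monoidal strengthening · unique lifting.

## 1 Introduction

A linear relaxation of a mixed-integer quadratically constrained program (MIQCP) has to be tightened when its optimal vertex $f$ violates a quadratic constraint $q(s)\le0$. Intersection cuts [16,1] do this as follows. Let $S=\{s\in\mathbb R^p:q(s)\le0\}$. Choose an *$S$-free* set $C$, that is, a closed convex set whose interior misses $S$, with $f$ in its interior. Write $C=\{f+r:\phi(r)\le1\}$ with $\phi$ sublinear and as small as possible. Then $f+\sum_ir^is_i\in S$ and $s\ge0$ imply $\sum_i\phi(r^i)s_i\ge1$.

If the variables indexed by $I$ are integer, their coefficients can often be lowered. A function $\psi$ is a *lifting* if

$$\sum_{i\notin I}\phi(r^i)s_i+\sum_{i\in I}\psi(r^i)s_i\ge1$$

is valid for every choice of rays and of $I$. The set $C$ has *unique lifting* if one lifting lies below all others. Every integer variable can then receive its best coefficient at the same time.

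Muñoz and Serrano [13] reduce a quadratic inequality to one of the sets

$$S^h=\{(x,y)\in\mathbb R^{n+m}:\|x\|\le\|y\|\},\qquad S^g=S^h\cap H,$$

where $H=\{(x,y):a^\mathsf Tx+d^\mathsf Ty=-1\}$ and $(a,d)\neq0$. We assume $n,m\ge1$. They construct a maximal $S^g$-free set containing $C_\lambda\cap H$, where

$$C_\lambda=\{(x,y):\|y\|\le\lambda^\mathsf Tx\},\qquad\lambda=f_x/\|f_x\|.$$

The resulting cuts were implemented in [6]. Chmiela, Muñoz and Serrano [7] strengthened them with a monoid and proved unique lifting, provided that

$$\|d\|<-\lambda^\mathsf Ta<\|a\|.\tag{1.1}$$

The sign of $\|a\|-\|d\|$ is determined by $q$, so (1.1) rules out two of the three types of non-homogeneous inequalities. In particular, it fails whenever a variable appears only linearly, as in $s_3\le s_1s_2$. Muñoz, Paat and Serrano [11,12] have since described all maximal quadratic-free sets. We are not aware of a unique lifting theorem for these sets beyond (1.1), or of an example without unique lifting.

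**Contributions** Our results are the following.

1. For $m\ge2$, the Muñoz–Serrano set has unique lifting *if and only if* $\|a\|\le\|d\|$ or $\|d\|\le-\lambda^\mathsf Ta$ (Theorem 6.2). In standard coordinates we obtain unique lifting for every feasible quadratic inequality (Corollary 7.1).
2. In these cases we give the monoid and the lifting function explicitly (Theorems 4.1 and 4.2, Proposition 5.1).
3. For $\|d\|<\|a\|$, the type studied in [7], we classify the sets with unique lifting among *all* maximal $S^g$-free sets (Theorem 6.1).
4. Every maximal $S^g$-free set has unique lifting if and only if $\min\{n,m\}=1$ (Theorem 6.3).

For $\|a\|\le\|d\|$ and $n,m\ge2$ we do not classify all maximal sets with unique lifting. We report no computational experiments.

## 2 Monoids and lifting in the homogenized space

Balas and Jeroslow [2] showed that $\inf_{\mu\in M}\phi(r+\mu)$ is a lifting whenever $M$ is a monoid and $C$ is $(S+M)$-free. For lattices, unique lifting is studied through coverings by the lifting region [9,8,3]. Nonlinear strengthening techniques that use variable bounds appear in [15,10].

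We work with monoids in a space of one more dimension. The framework combines two known ideas. One is the description of lifting coefficients by pyramids over $C$ [8,5]. The other is the observation in [7] that, for a translated cone $C$, lifting amounts to finding where a line enters a fixed set.

Let $h\ne0$ be a linear function on a finite-dimensional space $E$. Put $H=\{h=1\}$ and $V=\{h=0\}$, and let $S\subseteq H$ be closed and nonempty. All $S$-free sets are taken in $H$ and are full-dimensional there. Fix such a set $C$ and $f\in\operatorname{ri}C$. A linear function $\eta\ne0$ on $E$ is *tight* if $\inf_C\eta=0$. The first lemma is a version of the description of minimal representations in [4].

**Lemma 2.1** *Let $\mathcal F$ be a family of tight functions such that $K=\{w\in E:\eta(w)\ge0\ \forall\eta\in\mathcal F\}$ satisfies $K\cap H=C$. Then the minimal representation of $C-f$ is $\phi(r)=\sup_{\eta\in\mathcal F}-\eta(r)/\eta(f)$, and*

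$$K=\{r+\tau f:r\in V,\ \tau\ge\phi(r)\}.$$

*Thus $K$ depends neither on $\mathcal F$ nor on $f$. We call it the cone of $C$.*

*Proof* Since $f\in\operatorname{ri}C$, we have $\eta(f)>0$, and $\phi$ is a finite sublinear representation of $C-f$. The formula for $K$ is immediate.

Let $\rho$ be another representation and let $\bar\eta=-\eta/\eta(f)$, so that $\sup_{C-f}\bar\eta=1$. If $\rho(r)>0$, then $r/\rho(r)\in C-f$ and $\bar\eta(r)\le\rho(r)$. If $\rho(r)\le0$, then $r+(1-\rho(r))c\in C-f$ for all $c\in C-f$. Applying $\bar\eta$ and taking the supremum over $c$ again gives $\bar\eta(r)\le\rho(r)$. Hence $\phi\le\rho$. ∎

The best coefficient of a single integer variable is given by the *lifting function* [9]

$$\pi(r)=\sup\left\{\frac{1-\phi(r')}{k}:f+r'+kr\in S,\ k\in\mathbb Z_{\ge1}\right\}.$$

Every lifting is at least $\pi$, and replacing $\phi$ by $\pi$ at one point gives a lifting. So $C$ has unique lifting exactly when $\pi$ is a lifting.

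This is equivalent to subadditivity of $\pi$, the definition used in [7]. Indeed, a subadditive $\pi$ is a lifting by the case $k=1$ of the formula. Conversely, if $\pi$ is a lifting, giving the value $k$ to two integer variables shows that $\pi(r^1+r^2)\le\pi(r^1)+\pi(r^2)$.

Define

$$T=\{w\in E:(w+\operatorname{int}K)\cap S=\emptyset\},\qquad T_{\mathbb Z}=\{w:kw\in T\ \ \forall k\in\mathbb Z_{\ge1}\}.$$

Both sets are closed, contain $K$, and are preserved by adding $K$. If $T$ is a monoid, then $T_{\mathbb Z}=T$.

**Lemma 2.2** *(a) For $r\in V$, we have $\pi(r)\le\tau$ if and only if $r+\tau f\in T_{\mathbb Z}$. Hence $C$ has unique lifting if and only if $T_{\mathbb Z}$ is a monoid, and this does not depend on $f$.*

*(b) Let $T'\subseteq T$ be closed. If $w+K$ meets $S$ for every $w\notin T'$, then $T'=T$.*

*Proof* (a) For $z=f+r'+kr\in S$, the vector $z-k(r+\tau f)=r'+(1-k\tau)f$ lies outside $\operatorname{int}K$ exactly when $\phi(r')\ge1-k\tau$. So $T_{\mathbb Z}$ is the epigraph of $\pi$. An epigraph is closed under addition exactly when the function is subadditive.

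(b) Given $w\notin T'$, take a small $c\in\operatorname{int}K$ with $w+c\notin T'$. Then $w+c+K$ meets $S$ and lies in $w+\operatorname{int}K$. ∎

## 3 The homogeneous case: $S^h$

It is shown in [7] that monoids give no improvement when $S$ is a cone. The scaling argument used there also rules out every other lifting.

**Proposition 3.1** *If $S\subseteq\mathbb R^p$ is a nonempty closed cone and $C$ is maximal $S$-free, then $\pi=\phi$. In particular, $C$ has unique lifting.*

*Proof* Identify $\mathbb R^p$ with $H=\mathbb R^p\times\{1\}$. The closed conic hull of $C$ is $S$-free, so $C$ is a cone and $K=C\times\mathbb R$. If $(z,t)\in T$, then $z+\operatorname{int}C$ misses $S$. By scaling, so does $sz+\operatorname{int}C$ for all $s>0$. Thus $\operatorname{cl}(C+\mathbb R_+z)$ is $S$-free, and $z\in C$ by maximality. Hence $T=K$. ∎

## 4 The non-homogeneous case: $S^g$

From now on $E=\mathbb R^{n+m}$. For $w=(x,y)$ and $w'=(x',y')$ we write

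$$h(w)=-a^\mathsf Tx-d^\mathsf Ty,\qquad B(w,w')=x^\mathsf Tx'-y^\mathsf Ty',\qquad Q(w)=B(w,w).$$

Every $S^g$-free set $C$ satisfies $Q\ge0$ on $C$. Differentiating $Q$ along a segment of $C$ gives

$$z\in C,\ Q(z)=0\quad\Longrightarrow\quad B(z,\cdot)\ge0\text{ on }C.\tag{4.1}$$

### 4.1 Reduction to a Lorentz cone

Suppose first that $m=1$ and $\|a\|\le|d|$. Every point of $S^g$ has $dy<0$, so $S^g$ is convex. A maximal $S^g$-free set is then a halfspace $\{\eta\ge0\}$ with $\sup_{S^g}\eta=0$, which gives $T=K$ and $\pi=\phi$. *We exclude this case in Sections 4 and 5.*

Let $\lambda$ be a unit vector with $\lambda^\mathsf Ta<\|d\|$. This holds for $\lambda=f_x/\|f_x\|$ whenever $f\in H\setminus S^g$, because $1=h(f)\le(\|d\|-\lambda^\mathsf Ta)\|f_x\|$. Put

$$\alpha=-\lambda^\mathsf Ta,\qquad\sigma=\sqrt{\|a\|^2-\alpha^2}.$$

The condition "$\|a\|\le\|d\|$ or $\|d\|\le\alpha$" splits into two cases.

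* **Case I:** $\|d\|\le\alpha$. Here $\alpha>0$.
* **Case II:** $|\alpha|<\|d\|$ and $\|a\|\le\|d\|$. Here $m\ge2$.

In both cases we use the set $C=K\cap H$ of [13], where

$$K=\{(x,y):\beta^\mathsf Ty\le\lambda^\mathsf Tx\ \ \forall\beta\in G\},\qquad G=\{\beta:\|\beta\|=1,\ h(\lambda,\beta)\ge0\}.$$

Call $\beta\in G$ *proper* if $h(\lambda,\beta)>0$. Its inequality is then tight at the point $(\lambda,\beta)/h(\lambda,\beta)$ of $C_\lambda\cap S^g$. The proper $\beta$ are dense in $G$, unless $m=1$ and $\alpha=|d|$. In that exceptional case $\sigma>0$, so $H$ contains a point with $\lambda^\mathsf Tx=0$ and $y=0$, at which all inequalities are tight. Thus $K$ is always the cone of $C$.

The cone $K$ is invariant under $U=\lambda^\perp\times\{0\}$, so we may replace $S^g$ by $S'=S^g+U$ when computing $T$. Define

$$\ell(w)=\alpha\lambda^\mathsf Tx-d^\mathsf Ty,\qquad P(w)=(\lambda^\mathsf Tx)^2-\|y\|^2,\qquad F=\sigma^2P+(\ell-1)^2,$$

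and note that $\ell(\lambda,\beta)=h(\lambda,\beta)$. We have $w\in S'$ exactly when some $x'\perp\lambda$ satisfies $a^\mathsf Tx'=\ell(w)-1$ and $\|x'\|^2\le-P(w)$. Hence

$$S'=\{w:P(w)\le0,\ F(w)\le0\}.\tag{4.2}$$

### 4.2 Construction of the monoids

In Case I we have $K=C_\lambda$.

**Theorem 4.1** *In Case I, the set $C$ is $S^g$-free, and $T$ is the monoid*

$$T=C_\lambda\cup\{w:\ell(w)\ge1,\ F(w)\ge0\}.$$

Under (1.1), this is the monoid of [7], with its sign reversed and written in the homogenized space. Our proof is different and includes the boundary cases $\|d\|=\alpha$ and $\alpha=\|a\|$. Both are needed in Theorem 6.1.

Case II requires a different monoid. Put $\delta=\sqrt{\|d\|^2-\alpha^2}$, so that $\delta>0$ and $\delta\ge\sigma$. Define

$$u=\|d\|\,\lambda^\mathsf Tx-\alpha\frac{d^\mathsf Ty}{\|d\|},\qquad v=\delta\Big(y-\frac{d^\mathsf Ty}{\|d\|^2}d\Big),\qquad s^*=\frac{\delta^2}{\delta^2-\sigma^2}\in[1,\infty],$$

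and, with $s_+=\max\{s,0\}$,

$$g(s)=\begin{cases}s_+&\text{if }s\le1,\\ \sqrt{s^2-(\delta/\sigma)^2(s-1)^2}&\text{if }1<s<s^*,\\ \sqrt{s^*}&\text{if }s\ge s^*.\end{cases}$$

The middle range is empty when $\sigma=0$.

**Theorem 4.2** *In Case II, the set $C$ is $S^g$-free, $K=\{u\ge\|(\ell_+,v)\|\}$, and $T$ is the monoid*

$$T=\{w:u\ge\|(g(\ell),v)\|\}.$$

Integrality thus replaces the function $s_+$ by the smaller subadditive function $g$. The two theorems are proved in Appendices A.1 and A.2.

## 5 Evaluating the lifting function

In Cases I and II, Lemma 2.2 gives $\pi(r)=\min\{\tau:r+\tau f\in T\}$.

**Proposition 5.1** *Assume Case I or II and $f\in H\cap\operatorname{int}C_\lambda$. Restrict the equations*

$$P=0,\qquad F=0,\qquad\delta^2P+\ell^2=0,\qquad\delta^2P+\ell^2=s^*$$

*to the line $r+\tau f$. Omit the last two in Case I, and the last one if $s^*=\infty$. Each equation is quadratic in $\tau$, and $\pi(r)$ is the smallest of their roots for which $r+\tau f\in T$.*

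*Proof* The leading coefficients are positive, because $P(f)>0$, and $\ell(f)=1$ if $\sigma=0$. Since $r+\pi(r)f$ is a boundary point of $T$, it suffices to show that every boundary point satisfies one of the equations.

In Case I, let $w\in T$ have $P\ne0$ and $F\ne0$. If $w\in C_\lambda$ or $\ell(w)=1$, then $w\in\operatorname{int}C_\lambda$. Otherwise $\ell(w)>1$ and $F(w)>0$. Either way $w$ is interior to $T$.

In Case II, a boundary point satisfies $u^2-\|v\|^2=g(\ell)^2$. The left side equals $\delta^2P+\ell^2$ by (A.1), and the pieces of $g$ give the four equations. ∎

The next result shows when the extra dimension is essential.

**Proposition 5.2** *In Cases I and II, $\pi\ne\phi$, and $M=-(T\cap V)$ is the largest monoid in $V$ for which $C$ is $(S^g+M)$-free. If $\sigma>0$, then $\pi(r)=\min_{\mu\in M}\phi(r+\mu)$. If $\sigma=0$, no monoid in $V$ improves $\phi$.*

*Proof* The formulas of Section 4.2 show that $T\ne K$. For $\mu\in V$, the set $C$ is $(S^g+\mu)$-free exactly when $-\mu\in T$.

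If $\sigma>0$, choose $\nu\in U\cap H$. Then $\pm\nu\in K$, so $T=(T\cap V)+\mathbb R\nu=K-M$. This is the claimed formula. If $\sigma=0$, then $\ell=h$ and $T\cap V=K\cap V$. Hence $\phi(r)\le\phi(r+\mu)+\phi(-\mu)\le\phi(r+\mu)$ for all $\mu\in M$. ∎

## 6 Unique lifting and its limits

An *isometry* is a linear map preserving $Q$. The number $\|a\|^2-\|d\|^2$ is unchanged by an isometric change of coordinates. Call $C\subseteq H$ *round* if, after such a change, $C=C_\lambda\cap H$ with $\|d\|\le-\lambda^\mathsf Ta$ and $\lambda^\mathsf Ta<0$. These two inequalities say that $h$ is nonnegative on the vectors $(\lambda,\beta)$ with $\|\beta\|=1$, and does not vanish on all of them.

If $\|d\|<\|a\|$, the center of $S^g$ is $o=(-a,d)/(\|a\|^2-\|d\|^2)$. It satisfies $h(o)=1$, $Q(o)>0$, and $B(o,\cdot)=0$ on $V$.

**Theorem 6.1** *Let $\|d\|<\|a\|$. A maximal $S^g$-free set has unique lifting if and only if it is round or is a cone with apex $o$. In the first case $\pi\ne\phi$, and in the second $\pi=\phi$.*

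The proof is in Appendix A.3. For this type of inequality, the sets of [7] and the two boundary cases in Theorem 4.1 are therefore, up to isometry, the only maximal sets whose unique lifting improves the cut.

We can now replace (1.1) by an exact condition.

**Theorem 6.2** *Let $m\ge2$, let $\lambda$ be a unit vector with $\lambda^\mathsf Ta<\|d\|$, and let $C$ be a maximal $S^g$-free set containing $C_\lambda\cap H$. Then $C$ has unique lifting if and only if*

$$\|a\|\le\|d\|\qquad\text{or}\qquad\|d\|\le-\lambda^\mathsf Ta.$$

*Proof* Let $Z$ be the set of points $(\lambda,\beta)/h(\lambda,\beta)$ with $\|\beta\|=1$ and $h(\lambda,\beta)>0$. Then $\emptyset\ne Z\subseteq C\cap S^g$.

If the condition holds, we are in Case I or II. Applying (4.1) to the points of $Z$ and using the density of the proper $\beta$ gives $C\subseteq K\cap H$, as in [13]. Equality holds by maximality. Theorems 4.1 and 4.2 and Lemma 2.2 give unique lifting.

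Otherwise $|\alpha|<\|d\|<\|a\|$, and we exclude both options of Theorem 6.1. If $o+z\in Z$, then $Q(z)=-Q(o)$ and $Q(o+2z)<0$. So $C$ is not a cone with apex $o$.

Suppose $C$ is round. Then $C=AC_{\lambda'}\cap H$ for an isometry $A$, and $h\ge0$ on $\Lambda=A(C_{\lambda'}\cap W')$, where $W'=\mathbb R\lambda'\times\mathbb R^m$. A point of $C_{\lambda'}$ with $Q=0$ satisfies $\|x\|\le\lambda'^\mathsf Tx$, so it lies in $W'$. Hence $Z\subseteq\Lambda$. Since $m\ge2$, the set $Z$ spans $W=\mathbb R\lambda\times\mathbb R^m$, and thus $AW'=W$. So $\Lambda$ is the half of the double cone $\{Q\ge0\}\cap W$ that contains $Z$, namely $C_\lambda\cap W$. But $h(\lambda,d/\|d\|)=\alpha-\|d\|<0$, a contradiction. ∎

The last theorem identifies the inequalities for which unique lifting holds regardless of the choice of $C$. Its proof is in Appendix A.4.

**Theorem 6.3** *For any $(a,d)\ne0$, every maximal $S^g$-free set has unique lifting if and only if $n=1$ or $m=1$.*

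## 7 Lifting for a general quadratic constraint

Let $S=\{q\le0\}$ be nonempty and $f\notin S$. Diagonalizing and completing squares gives affine coordinates in which $q=\|x\|^2-\|y\|^2+\zeta$, with $\zeta$ an affine function of the remaining variables. Directions along which $q$ is invariant are added to $C$ and play no further role. The *standard coordinates* $(\hat x,\hat y)$ are as follows.

| $\zeta$ | $\hat x$ | $\hat y$ | form of $S$ |
|---|---|---|---|
| $0$ | $x$ | $y$ | a cone |
| constant $\kappa>0$ | $(x,\sqrt\kappa)$ | $y$ | $S^g$ with $d=0$ |
| constant $\kappa<0$ | $x$ | $(y,\sqrt{-\kappa})$ | $S^g$ with $a=0$ |
| not constant | $(x,\frac{\zeta+1}2)$ | $(y,\frac{\zeta-1}2)$ | $S^g$ with $\lVert a\rVert=\lVert d\rVert=1$ |

Condition (1.1) can hold only in the second row.

**Corollary 7.1** *Let $S$ be the nonempty solution set of a quadratic inequality and let $f\notin S$. In standard coordinates, put $\lambda=\hat x(f)/\|\hat x(f)\|$. Every maximal $S$-free set containing $\{s:\|\hat y(s)\|\le\lambda^\mathsf T\hat x(s)\}$ has $f$ in its interior and has unique lifting.*

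*Proof* The point $f$ satisfies the displayed inequality strictly. Proposition 3.1 covers the first row. In the other rows, Theorem 6.3 applies if $m=1$. If $m\ge2$, Theorem 6.2 applies, because either $\|a\|\le\|d\|$ or $\|d\|=0<-\lambda^\mathsf Ta$. ∎

*Example 7.1* Let $S=\{\|x\|^2\le\|y\|^2+1\}$, with at least one variable $y$. This is Case II with $\sigma=0$. We have $C=\{\lambda^\mathsf Tx\ge\sqrt{1+\|y\|^2}\}$ and

$$\pi(r)=\min\Big\{\tau:\lambda^\mathsf T(r_x+\tau f_x)\ge\sqrt{\min\{1,\tau_+\}^2+\|r_y+\tau f_y\|^2}\Big\}.$$

Removing the truncation at $1$ gives $\phi(r)$. By Proposition 5.2, no monoid of translations of $C$ achieves this improvement.

*Example 7.2* Let $S=\{s_3\le s_1s_2\}$ and $f=(2,-2,-1)$. Then $\alpha=0$, $\sigma=\delta=1$, and

$$C=\{s:s_1\ge0\ge s_2,\ 2\sqrt{-s_1s_2}\ge1-s_3\}.$$

Take $r=(0,0,-\rho)$ with $\rho\ge1$. On the line $r+\tau f$ we have $u=2\tau$, $v=0$ and $\ell=\tau+\rho/2$. Since $g(s)=\sqrt{2s-1}$ for $s\ge1$,

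$$\phi(r)=\frac\rho2,\qquad\pi(r)=\frac{1+\sqrt{4\rho-3}}4.$$

The ratio of the two coefficients is unbounded. For $\rho=7$ the coefficient drops from $7/2$ to $3/2$. The lifted cut is tight at $(3,-3,-9)=f+r+(1,-1,-1)\in S$, as $\phi(1,-1,-1)=-1/2$.

## A Deferred proofs

### A.1 Proof of Theorem 4.1: the monoid in Case I

Let $N=\{\ell\ge1,\ F\ge0\}$ and $T'=K\cup N$.

*The set $T'$ is a monoid.* Since $\|d\|\le\alpha$ and $\alpha>0$, we have $\ell>0$ on $\operatorname{int}K$. As $\{P>0\}=\operatorname{int}K\cup-\operatorname{int}K$, it follows that $P\le0$ on $\ker\ell$. Hence $P$ is concave on $\{\ell=1\}$. For $s\ge1$, the sets

$$Z_s=\{w:\ell(w)=1,\ \sigma^2P(w)+(1-1/s)^2\ge0\}$$

are therefore convex. They grow with $s$, they contain $K\cap\{\ell=1\}$, and $N=\bigcup_{s\ge1}sZ_s$.

Let $w\in N$, $w'\in N\cup\operatorname{int}K$ and $s=\ell(w)+\ell(w')$. Both $w/\ell(w)$ and $w'/\ell(w')$ lie in $Z_s$, and so does their convex combination $(w+w')/s$. Thus $w+w'\in N$. Since $N$ is closed, $N+T'\subseteq N$. Also $K+K\subseteq K$.

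*The set $T'+\operatorname{int}K$ misses $S'$.* On $\operatorname{int}K$ we have $P>0$. The set $O=N+\operatorname{int}K$ is open, and $\ell>1$ and $F\ge0$ on it. If $\sigma=0$, then $F>0$ on $O$. If $\sigma>0$, the derivative of $F$ in direction $(\alpha\lambda,d)$ is

$$2\sigma^2\ell+2(\ell-1)(\alpha^2-\|d\|^2)>0\quad\text{on }O.$$

So $F$ has no local minimum in $O$, and again $F>0$ there. By (4.2), $C$ is $S^g$-free and $T'\subseteq T$.

*Equality.* We apply Lemma 2.2(b). Let $w=(x,y)\notin T'$. If $\ell(w)\ge1$, then $F(w)<0$ and $w\in S'$.

Let $\ell(w)<1$. Choose $\beta\in G$ with $\lambda^\mathsf Tx<\beta^\mathsf Ty$, proper if possible. All points $w_t=w+t(\lambda,\beta)$ with $t\ge0$ lie in $w+K$ and violate the same inequality. If $\beta$ is proper, choose $t$ with $\ell(w_t)=1$. Then $w_t\notin K\cup-K$, so $P(w_t)<0$ and $w_t\in S'$. Otherwise we are in the exceptional case of Section 4.1, and $\sigma>0$. Now $\ell(w_t)$ is constant and $P(w_t)\to-\infty$, so $w_t\in S'$ for large $t$. ∎

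### A.2 Proof of Theorem 4.2: the monoid in Case II

The functions $(u,\ell,v)$, with $v\in d^\perp$, are linear coordinates on $E/U$. Expanding the squares gives

$$\delta^2P=u^2-\ell^2-\|v\|^2.\tag{A.1}$$

The vectors $(\lambda,\beta)$ with $\|\beta\|=1$ have $P=0$ and $u>0$. Up to positive scaling, those with $\beta\in G$ are therefore exactly the vectors $(1,\tilde\ell,\tilde v)$ with $\|(\tilde\ell,\tilde v)\|=1$ and $\tilde\ell\ge0$. By polarizing (A.1), the corresponding inequality of $K$ reads $u\ge\tilde\ell\ell+\tilde v^\mathsf Tv$. Since $m\ge2$, maximizing the right side gives $K=\{u\ge\|(\ell_+,v)\|\}$.

Let $\chi(s)=s^2-(\delta/\sigma)^2(s-1)^2$. If $\sigma=0$, put $\chi(1)=1$ and $\chi=-\infty$ elsewhere. By (4.2) and (A.1),

$$S'=\{u^2-\|v\|^2\le\chi(\ell)\}.$$

Because $\delta\ge\sigma$, the function $\chi$ is negative for $s\le0$ and nondecreasing on $[1,s^*]$. If $s^*$ is finite, the maximum of $\chi$ is $\chi(s^*)=s^*$. Consequently $g$ is continuous and nondecreasing, $0\le g(s)\le s_+$, and $g^2\ge\chi$, with equality on $[1,s^*]$.

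Let $T'=\{u\ge\|(g(\ell),v)\|\}$. This set is closed and contains $K$.

*The set $T'$ is a monoid.* The ratio $g(s)/s$ is nonincreasing for $s>0$; on the middle range its square is $1-(\delta/\sigma)^2(1-1/s)^2$. Hence $g(s+s')\le g(s)+g(s')$ for $s,s'>0$. If one argument is nonpositive, the same inequality follows from monotonicity. The triangle inequality now gives $T'+T'\subseteq T'$.

*The set $T'+\operatorname{int}K$ misses $S'$.* Each of its points lies in $T'+(\varepsilon,0,0)$ for some $\varepsilon>0$. It therefore satisfies $u^2-\|v\|^2>g(\ell)^2\ge\chi(\ell)$. So $C$ is $S^g$-free and $T'\subseteq T$.

*Equality.* Let $w\notin T'$. We first move $w$ along $K$ to a point outside $T'$ with $1\le\ell\le s^*$.

* If $\ell(w)<1$, choose a proper $\beta$ whose inequality $w$ violates, and move along $(\lambda,\beta)$ until $\ell=1$. The point stays outside $K$, which agrees with $T'$ on $\{\ell=1\}$.
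* If $\ell(w)>s^*$, move along $(0,-1,0)\in K$ until $\ell=s^*$. This changes none of $u$, $v$ and $g(\ell)$.

Now move along $(1,0,0)\in K$ until $u=\|(g(\ell),v)\|$. Since $g(\ell)^2=\chi(\ell)$, this point lies in $S'$. Lemma 2.2(b) completes the proof. ∎

### A.3 Proof of Theorem 6.1: the classification

Round sets have unique lifting and $\pi\ne\phi$ by Theorem 4.1 and Proposition 5.2. We prove the remaining statements.

Rescale so that $Q(o)=1$. Write $(t,z)$ for $to+z$, where $z=(x,y)\in V=\mathbb R^{n-1}\times\mathbb R^m$ and $Q(z)=\|x\|^2-\|y\|^2$. We regard $C$ and $S^g$ as subsets of $V$ by subtracting $o$. Then $S^g$ becomes $S=\{z:Q(z)\le-1\}$.

We use a description of $C$ that also follows from [12]. The set $S$ is the union of the convex sets $S_\beta=\{\sqrt{1+\|x\|^2}\le\beta^\mathsf Ty\}$ over unit vectors $\beta$. A nonzero linear function bounded below on $S_\beta$ is a positive multiple of some $\beta^\mathsf Ty-\gamma^\mathsf Tx$ with $\|\gamma\|\le1$. The infimum of the latter on $S_\beta$ is $\sqrt{1-\|\gamma\|^2}$. Separating $C$ from each $S_\beta$ and using maximality, we obtain vectors $v_\beta=(\gamma_\beta,\beta)$ with $\|\gamma_\beta\|\le1$ and

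$$C=\Big\{z:B(v_\beta,z)\ge-\sqrt{1-\|\gamma_\beta\|^2}\ \ \forall\beta\Big\}.\tag{A.2}$$

In particular $0\in C$, that is, $o\in K$.

**Step 1: a limit of $T$.** Define the closed cones

$$S_\infty=\{z\in V:Q(z)\le0\},\qquad T_\infty=\{w\in E:(w+\operatorname{int}K)\cap S_\infty=\emptyset\}.$$

We claim that

$$T_\infty+o\subseteq T_{\mathbb Z}\subseteq T_\infty.\tag{A.3}$$

For $w\in T_\infty$ and $k\ge1$, the set $k(w+o)+\operatorname{int}K$ lies in $o+kw+\operatorname{int}K$. The latter misses $o+S_\infty\supseteq S^g$, which proves the first inclusion. If $w\notin T_\infty$, the open set $w+\operatorname{int}K$ contains some $z\in V$ with $Q(z)<0$. For large $k$, the point $o+kz$ lies in $S^g\cap(kw+\operatorname{int}K)$. This proves the second inclusion.

Suppose $C$ has unique lifting, and let $w,w'\in T_\infty$. Then (A.3) gives $k(w+w')+2o\in T_\infty$ for all $k\ge1$. Dividing by $k$ and passing to the limit yields

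$$T_\infty+T_\infty\subseteq T_\infty.\tag{A.4}$$

**Step 2: cones with apex $o$.** If $C$ is a cone in $V$, then $K=\mathbb Ro+C$. For $(t,z)\in T_\infty$, the sets $sz+\operatorname{int}C$ with $s>0$ miss $S_\infty\supseteq S$. As in Proposition 3.1, $z\in C$. So $T_{\mathbb Z}=K$ by (A.3), and $\pi=\phi$.

From now on, $C$ has unique lifting and is not such a cone. Every description (A.2) then has $\|\gamma_\beta\|<1$ for some $\beta$. We show that $C$ is round.

**Step 3: the case $V\cap\operatorname{int}K=\emptyset$.** Here $\operatorname{int}K\subseteq\{t>0\}$, so $T_\infty\supseteq\{t\ge0\}$. If $T_\infty$ contained a point $(-1,z)$, then by (A.4) it would contain $-f$. This is impossible, since $0\in-f+\operatorname{int}K$. Hence every translate of $C$ meets $S_\infty$.

Consider the convex cone $D=\{v\in V:\inf_CB(v,\cdot)>-\infty\}$. For $v\in D$, $c\in C$ and $k>0$,

$$Q(kv+c)\ge k^2Q(v)+2k\inf\nolimits_CB(v,\cdot)-1.$$

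If $Q(v)>0$, then $kv+C$ would miss $S_\infty$ for large $k$. Thus $Q\le0$ on $D$. In particular, $(x,y),(x',-y)\in D$ implies $x'=-x$.

Since $D$ contains every $v_\beta$, it projects onto $\mathbb R^m$. It follows that $D$ is an $m$-dimensional subspace consisting of the multiples of the $v_\beta$, and that $v_{-\beta}=-v_\beta$. If $Q(v_\beta)=0$, then (A.2) would force $B(v_\beta,\cdot)=0$ on $C$, contrary to full dimension. So $Q$ is negative definite on $D$.

Choose the coordinates of $V$ so that $D=\{x=0\}$. In these coordinates (A.2) has $\gamma_\beta=0$ for all $\beta$. Thus $C$ is the section of $\{\|y\|\le t\}$ by $H$, which is round.

**Step 4: reduction to one variable $x$.** Now let $V\cap\operatorname{int}K\ne\emptyset$. Then $R=K\cap V$, the recession cone of $C$, has interior $V\cap\operatorname{int}K$ in $V$. Put

$$R'=T_\infty\cap V=\{z:Q>0\text{ on }z+\operatorname{int}R\},\qquad R^*=\{v\in V:B(v,\cdot)\ge0\text{ on }R\}.$$

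We have $Q\ge0$ on $R'$ by continuity, and $Q>0$ on $\operatorname{int}R$ because $0\in R'$. The cone $R^*$ is pointed and contains every $v_\beta$. If $v\in R^*$ and $Q(v)=0$, then $v\in R'$, since $Q(v+r)=2B(v,r)+Q(r)$.

Fix $\beta$ with $\|\gamma_\beta\|<1$, and let $\Xi=\{x:(x,\beta)\in R^*\}$. If $x,x'\in\Xi$ are unit vectors, then $(x+x',2\beta)\in R'$ by (A.4). Hence $\|x+x'\|\ge2$, and $x=x'$. So $\Xi$ contains at most one unit vector.

The vector $\gamma_\beta+\gamma_{-\beta}$ is a recession direction of $\Xi$, and it is nonzero because $R^*$ is pointed. From every point of $\Xi$ in the open unit ball, this direction leads to a unit vector of $\Xi$. All such points therefore lie on one line. As $\gamma_\beta$ is one of them and $\Xi$ is convex, $\dim\Xi=1$.

The cone $R^*$ projects onto $\mathbb R^m$. So does its relative interior, because linear maps commute with taking relative interiors [14, Theorem 6.6]. Hence $\dim R^*=m+\dim\Xi=m+1$, and the lineality space $Y$ of $R$ has dimension $n-2$.

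The form $Q$ is positive definite on $Y$. Indeed, for $z\in Y$ we have $Q(r+sz)>0$ for all $r\in\operatorname{int}R$ and $s\in\mathbb R$. If $Q(z)\le0$, this forces $B(r,z)=0$ for all such $r$, so $z=0$.

Consequently a $Y$-invariant set meets $S$, or $S_\infty$, exactly when its section by the $B$-orthogonal complement of $Y$ does. Passing to this complement preserves maximality and (A.4). The section of $C$ is not a cone with apex $0$, and if it is round then so is $C$. We may therefore assume $n=2$, so that $x$ is a scalar.

**Step 5: $C$ is a translated cone.** The set $\{z\in V:Q(z)>0\}$ now has two components. After changing the sign of $x$, we have $R\subseteq L=\{x\ge\|y\|\}$. Also $R'\subseteq L$, because $z+\operatorname{int}R$ is connected and contains points with $x>0$.

Take a description (A.2) in the present coordinates, and $\beta$ with $|\gamma_\beta|<1$. In $V$, put $e=(1,0)$ and $v=(1,\beta)=v_\beta+(1-\gamma_\beta)e$. Then $Q(v)=0$, $B(v,e)=1$, and

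$$B(v,r)\ge\frac{1-\gamma_\beta}{\sqrt2}\,\|r\|\qquad\text{for all }r\in R.\tag{A.5}$$

Let $C_\pm=\{z:(\pm1,z)\in K\}$. Both sets are closed, and both are nonempty because $\operatorname{int}K$ meets $V$. Since $C_++C_-\subseteq R$, each lies in a translate of $R$. By (A.5), $B(v,\cdot)$ attains its minimum on $C_\pm$ at some point $c_\pm$.

Fix $\varepsilon>0$ and let $X_\pm=C_\pm-c_\pm+\varepsilon e$. Then $B(v,\cdot)\ge\varepsilon$ on $X_\pm$, and $X_\pm\subseteq z_0+R$ for some $z_0$. For $z=z_0+r\in X_\pm$ we have $Q(z)\ge Q(z_0)+2B(z_0,r)$. By (A.5), $\|r\|$ is at most an affine function of $B(v,z)$. Hence $Q(z)/B(v,z)$ is bounded below on $X_\pm$. For large $j$, therefore,

$$Q(z+jv)=Q(z)+2jB(v,z)>0\qquad\text{for all }z\in X_+\cup X_-.$$

With $z_\pm=-c_\pm+\varepsilon e+jv$, this says that $z_\pm+C_\pm$ misses $S_\infty$. So $(\mp1,z_\pm)\in T_\infty$. By (A.4), $z_++z_-\in R'\subseteq L$, and thus

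$$0\le B(v,z_++z_-)=2\varepsilon-B(v,c_++c_-).$$

Let $\varepsilon\to0$. Since $c_++c_-\in R$, (A.5) gives $c_-=-c_+$. Hence $\nu=(1,c_+)$ and $-\nu$ both lie in $K$, and $K=\mathbb R\nu+R$.

**Step 6: $C$ is round.** From $0\in C=c_++R$ we get $-c_+\in R\subseteq L$. So $Q(\nu)\ge1$, and $B(\nu,r)\le0$ for all $r\in R$. The $B$-orthogonal complement $W$ of $\nu$ has signature $(1,m)$, and

$$K\cap W=\Big\{r-\frac{B(\nu,r)}{Q(\nu)}\,\nu:r\in R\Big\}\subseteq\{h\ge0\}.$$

We have $Q\ge0$ on $K\cap\{h\ge0\}$. So the convex cone $K\cap W$, which is full-dimensional in $W$, lies in one half $\Lambda$ of the double cone $\{Q\ge0\}\cap W$.

The set $(\mathbb R\nu+\Lambda)\cap H$ is $S^g$-free and contains $K\cap H$, so the two are equal by maximality. Both cones are invariant under $\mathbb R\nu$ and $h(\nu)=1$. Hence $K=\mathbb R\nu+\Lambda$ and $\Lambda=K\cap W$. Thus $K$ is an isometric image of $C_\lambda$, with $h\ge0$ on $\Lambda$.

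Finally, $h$ does not vanish on $\Lambda$. Otherwise $W=V$ and $\nu=o$, which we have excluded. So $C$ is round. ∎

### A.4 Proof of Theorem 6.3

**The case $m=1$.** If $\|a\|\le|d|$, see the beginning of Section 4.1. Otherwise (A.2) gives $C=\{w\in H:B(z_\pm,w)\ge0\}$, where

$$z_\pm=\Big(\sqrt{1-\|\gamma_{\pm1}\|^2},\ \gamma_{\pm1},\ \pm1\Big).$$

These vectors satisfy $Q(z_\pm)=0$ and $h(z_\pm)\ge0$. Also $B(z_+,z_-)>0$, since otherwise $z_-=-z_+$ and $C$ is not full-dimensional. So an isometry maps $(\lambda,\pm1)$ to positive multiples of $z_\pm$. If $h(z_+)=h(z_-)=0$, then $C$ is a cone with apex $o$; otherwise it is round. Theorem 6.1 applies.

**The case $n=1$, $m\ge2$.** The set $\{Q>0\}$ has two convex components. A maximal set is therefore $C_\lambda\cap H$ with $\lambda=f_x/|f_x|$, and $\alpha>-\|d\|$. Since $|a|=|\alpha|$, the condition of Theorem 6.2 holds.

**The case $n,m\ge2$.** We build a maximal set from a non-expansive map, following the method of [11,12], and show that it does not have unique lifting.

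After rotating $x$, we have $h(x,y)=\|a\|x_1+\|d\|\beta_0^\mathsf Ty$ for a unit vector $\beta_0$. Define two subsets of the unit sphere,

$$G'=\{\beta:\|a\|+\|d\|\beta_0^\mathsf T\beta>0\},\qquad J=\{\beta:\angle(\beta,\beta_0)<30^\circ\},$$

and note that $\operatorname{cl}J\subseteq G'$. Choose a function $\theta$ on the sphere that is $1$-Lipschitz for the angular distance, vanishes at $\beta_0$ and outside $J$, and takes both signs. Put

$$z_\beta=(\cos\theta(\beta)\,e_1+\sin\theta(\beta)\,e_2,\ \beta),\qquad K=\{w:B(z_\beta,w)\ge0\ \ \forall\beta\in G'\},\qquad C=K\cap H.$$

Since $|\theta|\le30^\circ$, the point $(e_1,\beta_0/2)$ lies in $\operatorname{int}K$. It has $h>0$, so $C$ is full-dimensional.

For $z=(x,y)\in S^g$ we have $y\ne0$; let $\beta(z)=y/\|y\|$. From $1=h(z)\le\|y\|(\|a\|+\|d\|\beta_0^\mathsf T\beta(z))$ we obtain

$$\beta(z)\in G',\qquad B(z_{\beta(z)},z)\le\|x\|-\|y\|\le0.\tag{A.6}$$

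Hence $C$ is $S^g$-free. The Lipschitz condition gives $B(z_\beta,z_{\beta'})\ge0$, and $h(z_\beta)>0$ on $G'$. So $z_\beta/h(z_\beta)\in C\cap S^g$ for all $\beta\in G'$. All inequalities are therefore tight, $K$ is the cone of $C$, and $C$ is maximal by (4.1).

Let $\bar w$ be a positive multiple of $(\cos15^\circ\,e_1,\beta_0)$ with $2h(\bar w)<1$. Then

$$Q(\bar w)<0,\qquad B(z_{\beta_0},\bar w)<0,\qquad B(z_\beta,\bar w)>0\ \text{ for }\beta\notin J.$$

For some $t>0$, the point $2\bar w+tz_{\beta_0}$ lies in $H$, and it has $Q<0$. Moving $tz_{\beta_0}$ slightly into $\operatorname{int}K$, while keeping its value of $h$, shows that $2\bar w\notin T$.

We claim that $w_\pm=\bar w\pm\rho(e_2,0)$ lie in $T_{\mathbb Z}$ for large $\rho$. Suppose that $z=(x,y)\in S^g\cap(kw_\pm+K)$ with $k\ge1$. For $\beta\in G'\setminus J$,

$$x_1-\beta^\mathsf Ty=B(z_\beta,z)\ge kB(z_\beta,\bar w)>0.$$

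By (A.6), $\beta(z)\in J$, so $\beta_0^\mathsf Ty\ge\|y\|/2$. Taking $\beta$ at angle $30^\circ$ from $\beta_0$ gives $x_1\ge\|y\|/2$. Now $h(z)=1$ yields $\|x\|\le\|y\|\le2/(\|a\|+\|d\|)$. For a fixed $\beta$ with $\pm\theta(\beta)>0$, it follows that

$$k\big(B(z_\beta,\bar w)+\rho|\sin\theta(\beta)|\big)\le B(z_\beta,z)\le\frac4{\|a\|+\|d\|}.$$

For large $\rho$ this fails for every $k\ge1$, which proves the claim.

Since $w_++w_-=2\bar w\notin T$, the set $T_{\mathbb Z}$ is not a monoid. By Lemma 2.2, $C$ does not have unique lifting. ∎
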